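# AdamFLIP at Rate O(1/T): Convergence and a Sharp Gain Threshold for Adaptive Momentum Feedback Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamFLIP solves equality-constrained problems, such as hard-constrained training of physics-informed neural networks (PINNs), by running Adam on a feedback-linearized Lagrangian gradient. Lu, Zhang, Mou, Li and Lin proved an $\mathcal O(\log T/\sqrt T)$ bound on the KKT residual of a modified algorithm, assuming a full-rank constraint Jacobian. They asked whether the rate $\mathcal O(1/T)$ is attainable, whether the original algorithm converges, and what happens without full rank.

We prove the rate $\mathcal O(1/T)$ for the modified algorithm, for all momentum parameters, and show that the last-iterate residual tends to zero. We then obtain the same conclusions for the original algorithm when its feedback gain $\kappa$ is large enough. For affine constraints and an $L$-smooth objective on $\mathbb R^n$, the required gain is asymptotically sharp: **AdamFLIP converges if $\kappa>\sqrt n\,L$, and can fail for every $\kappa<\sqrt{n-1}\,L$**, however small the steps. A large gain suffices from any starting point for one regular nonlinear constraint, but not for two. With the damped multiplier used in practice, no rank condition is needed, and the limit points are stationary for an explicit quadratic penalty.

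## 1 Introduction

A PINN [2] is usually trained on a weighted sum of a PDE residual loss and of initial, boundary and data losses. Imposing some of these losses as equality constraints avoids choosing the weights. Feedback linearization (FL) [3, 4] is an inexpensive way to solve the resulting problem: it selects the multiplier so that the linearized constraint violation contracts with a prescribed gain. AdamFLIP, introduced by Lu et al. [1], passes the resulting Lagrangian gradient to Adam [5].

The guarantee in [1, Theorem 1] concerns a variant, which computes the multiplier in the adaptive metric and uses the monotone second moment of AMSGrad [6]. Three questions are left open there.

1. The proved rate is $\mathcal O(\log T/\sqrt T)$. Can it be improved to $\mathcal O(1/T)$?
2. The algorithm used in the experiments combines a Euclidean multiplier with a non-Euclidean step. Does it converge?
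3. What can be proved when the constraint Jacobian loses rank?

Other analyses of momentum under nonlinear equality constraints do not answer these questions. The analysis in [4] is in continuous time. The methods in [7] project the momentum back onto the tangent space and apply the feasibility correction separately.

**Our Contributions.** First, we prove the rate $\mathcal O(1/T)$ for the variant, for the residual of [1], in which the constraint violation is not squared (Theorem 1). A self-tuned stepsize gives a best-iterate rate $o(1/T)$ without knowledge of any problem constant (Corollary 1).

Second, we prove the same rate for the unmodified AdamFLIP under a condition on the gain (Theorem 2). We verify this condition for affine constraints, for a single nonlinear constraint, and for arbitrary constraints from a nearly feasible start (Theorem 3). The three theorems also cover damped multipliers, and hence rank-deficient Jacobians.

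Third, we show that these restrictions are needed (Theorem 4). The worst-case critical gain for affine constraints lies between $\sqrt{n-1}\,L$ and $\sqrt n\,L$. With two nonlinear constraints, arbitrarily large gains can fail. In particular, the theorem of [1] is false for the original algorithm.

Appendix A gives a fuller comparison with earlier work and the sources of the tools we use.

## 2 Preliminaries: Constrained PINN Training and Feedback Linearization

We consider

$$\min_{\theta\in\mathbb R^n} f(\theta)\qquad\text{s.t.}\qquad h(\theta)=0,$$

where $h$ is vector-valued with Jacobian $J$. In the forward PINN problem of [1], $f$ is the physics loss and $h$ consists of the mean squared initial and boundary losses. Unmarked norms are Euclidean or spectral, and $h_t,J_t$ denote values at $\theta_t$.

**Feedback linearization.** Fix a gain $\kappa>0$ and a damping parameter $\epsilon\ge0$. For a positive diagonal matrix $D$, let

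$$\lambda(\theta,D)=(JDJ^\top+\epsilon I)^{-1}(\kappa h-JD\nabla f),\qquad g(\theta,D)=\nabla f+J^\top\lambda(\theta,D).$$

We omit the argument $D$ when $D=I$. The definition gives

$$JD\,g(\theta,D)=\kappa h-\epsilon\lambda(\theta,D).\tag{1}$$

For $\epsilon=0$, the zeros of $g$ are therefore the KKT points.

**Damping.** For $\epsilon>0$, put $\Phi=f+\frac{\kappa}{2\epsilon}\|h\|^2$. By (1),

$$\nabla\Phi=(I+\epsilon^{-1}J^\top JD)\,g(\theta,D).\tag{2}$$

The matrix equals $(D^{-1}+\epsilon^{-1}J^\top J)D$ and is invertible. Thus the zeros of $g$ are the stationary points of $\Phi$, whatever the rank of $J$. For $\epsilon=0$, we let $\Phi$ equal $f$ on $\{h=0\}$ and $+\infty$ elsewhere.

## 3 AdamFLIP: Algorithms and Theoretical Guarantees

Fix $\beta_1,\beta_2\in[0,1)$ and $\delta>0$. Both algorithms of [1] start from $m_0=v_0=0$ and iterate

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{\circ2},$$

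$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad \theta_{t+1}=\theta_t-\eta_tD_t\hat m_t .$$

They differ in $g_t$ and $D_t$. Operations on vectors are coordinatewise.

**Algorithm 1 (AdamFLIP).** Take $g_t=g(\theta_t)$ and $D_t=\operatorname{diag}\big(1/(\sqrt{\hat v_t}+\delta)\big)$.

**Algorithm 2 (AdamFLIP variant).** Take $D_t=\operatorname{diag}\big(1/(\sqrt{\bar v_{t-1}}+\delta)\big)$ and $g_t=g(\theta_t,D_t)$, where $\bar v_0=0$ and $\bar v_t=\max\{\bar v_{t-1},\hat v_t\}$.

The analysis in [1] treats Algorithm 2 with $\epsilon=0$. The following assumptions are weaker than the ones made there.

**Assumption 1 (Smoothness and regularity).** The functions $f,h$ are $C^2$ near a compact set $\mathcal C$ that contains the iterates, and $\|g_t\|\le G$ for all $t$. Either $\epsilon>0$, or $J$ has full row rank on $\mathcal C$.

**Assumption 2 (Stepsizes).** The $\eta_t$ are positive and nonincreasing, and $S_T:=\sum_{t=1}^T\eta_t\to\infty$.

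By *the data* we mean $f,h,\mathcal C,G,\kappa,\epsilon,\delta,\beta_1,\beta_2$. We measure progress by

$$\mathcal R_t=\begin{cases}\|g_t\|^2+\|h_t\|_1,&\epsilon=0,\\ \|g_t\|^2,&\epsilon>0.\end{cases}$$

The residual in [1] is $\|r_t\|^2+\|h_t\|_1$, where $r_t$ minimizes $r^\top D_tr$ over $r\in\nabla f(\theta_t)+\operatorname{range}J_t^\top$. This affine space contains $g_t$, so the metric bounds in Lemma 1 give $\|r_t\|^2\le(1+G/\delta)\|g_t\|^2$. For $\epsilon=0$, every bound on $\mathcal R_t$ is thus a bound on the residual of [1].

### 3.1 Guarantees for the variant

**Theorem 1 (Finite-time convergence; proof in Appendix C).** *Run Algorithm 2 with any $\kappa>0$ under Assumptions 1–2. There are $\bar\eta,C>0$, depending only on the data, such that if $\eta_{t_0}\le\bar\eta$ for some $t_0$, then*

$$\sum_{t=1}^\infty\eta_t\mathcal R_t\le C(1+S_{t_0-1}),\qquad \mathcal R_t\to0,\qquad \min_{t\le T}\mathcal R_t=o(1/S_T).\tag{3}$$

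*In particular, every constant stepsize $\eta\le\bar\eta$ gives*

$$\frac1T\sum_{t=1}^T\mathcal R_t\le\frac{C}{\eta T}\qquad\text{for all }T\ge1 .$$

The corresponding bound in [1] contains the term $\sum_{t\le T}\eta_t^2$, which limits the rate to roughly $T^{-1/2}$. Theorem 1 removes this term. It covers all stepsizes allowed in [1], because they tend to zero.

### 3.2 Guarantees for the original algorithm

The behaviour of Algorithm 1 depends on the Hessian of the Lagrangian at the feedback multiplier,

$$H(\theta)=\nabla^2f(\theta)+\sum_i\lambda_i(\theta)\nabla^2h_i(\theta).$$

**Theorem 2 (Convergence of AdamFLIP; proof in Appendix D).** *Run Algorithm 1 under Assumptions 1–2, and let $L\ge0$ satisfy $\kappa>\sqrt n\,L$. There are $\bar\eta,C>0$, depending only on the data and $L$, such that (3) holds whenever*

$$\eta_{t_0}\le\bar\eta\qquad\text{and}\qquad\|H(\theta_t)\|\le L\quad\text{for all }t\ge t_0 .$$

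The proof rests on two facts. An explicit function has gradient $(I-H/\kappa)g$, so $g$ is a gradient up to relative error $L/\kappa$. Also, in the small-step limit, the cosine of the angle between $g$ and Adam's direction is at least $1/\sqrt n$.

For nonlinear constraints, $H$ itself depends on $\kappa$. The next theorem replaces the hypothesis on $H(\theta_t)$ by conditions on the problem and the starting point.

**Theorem 3 (Sufficient gains; proof in Appendix D).** *Run Algorithm 1 under Assumptions 1–2. In each of the following cases there are $\bar\eta,C>0$, depending only on the data, such that $\eta_1\le\bar\eta$ implies $\sum_t\eta_t\mathcal R_t\le C$ and $\mathcal R_t\to0$.*

*(a) The constraints are affine, $f\in C^2(\mathbb R^n)$ satisfies $\|\nabla^2f\|\le L$, and $\kappa>\sqrt n\,L$.*

*(b) There is one constraint, $\nabla h\ne0$ on $\mathcal C\cap\{h\ne0\}$, and $\kappa\ge\kappa_0$.*

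*(c) The constraints are arbitrary, $\kappa\ge\kappa_0$, and $\|h(\theta_1)\|\le a_0$.*

*Here $\kappa_0,a_0>0$ depend only on $f,h,\mathcal C,\epsilon,\delta$.*

*The hypothesis that the iterates stay in $\mathcal C$ is automatic in two situations: in (a), for a suitable $\mathcal C$ depending on $\theta_1$, if $\Phi$ has bounded sublevel sets; and in (b) and (c), if the compact set is $\mathcal C=\{\|h\|\le\bar a\}$ with $\bar a>0$ and contains $\theta_1$.*

The threshold $\bar\eta$ can be avoided with a stepsize of AdaGrad-Norm type [10, 11].

**Corollary 1 (Self-tuned stepsizes).** *Let Assumption 1 hold and take $\eta_t=\eta\,(1+\sum_{s<t}\mathcal R_s)^{-1/2}$ with any $\eta>0$. For Algorithm 1, suppose also that $\limsup_t\|H(\theta_t)\|<\kappa/\sqrt n$. Then both algorithms satisfy $\sum_t\mathcal R_t<\infty$, and hence $\min_{t\le T}\mathcal R_t=o(1/T)$.*

*Proof.* The $\mathcal R_t$ are bounded, so Assumption 2 holds. Suppose that $Q_T=\sum_{t\le T}\mathcal R_t\to\infty$. Then $\eta_t\to0$, and Theorem 1 or 2 gives $\sum_t\eta_t\mathcal R_t<\infty$. This contradicts $\sum_{t\le T}\eta_t\mathcal R_t\ge\eta Q_T/\sqrt{1+Q_T}\to\infty$. ∎

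**Remark 1 (Rank deficiency in PINNs).** A mean squared loss has zero gradient wherever it vanishes. The theorem of [1] would produce a feasible point in $\mathcal C$, so its hypotheses cannot all hold for such constraints. With $\epsilon>0$, our results do apply to them, and by (2) every limit point is stationary for $\Phi$. Exact feasibility cannot be guaranteed at fixed $\epsilon>0$, since a run started at a stationary point of $\Phi$ never moves. In case (c), estimate (12) below bounds the violation at every iterate without any rank condition.

**Remark 2 (The bound $G$).** The threshold $\bar\eta$ depends on $G$. Lemma 2 gives a value of $G$ independent of the run for Algorithm 1, and for Algorithm 2 if $\epsilon>0$ or if $\kappa\|J^\top(JJ^\top)^{-1}h\|<1$ on $\mathcal C$. In the remaining case, $G$ is a hypothesis on the run, as it is in the proof in [1]. Vanishing stepsizes and Corollary 1 do not require its value.

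## 4 Sharpness of the Gain Conditions

Call a compact set $\mathcal C$ a *trap* if it has the following properties.

- It has nonempty interior, and it contains no KKT point and no zero of $g$.
- For all $\beta_1,\beta_2\in[0,1)$ there is $\bar\eta>0$ such that Algorithm 1 never leaves $\mathcal C$ when $\theta_1\in\mathcal C$ and the stepsizes are nonincreasing with $\eta_1\le\bar\eta$.

A run in a trap is bounded, and its residual stays above a positive constant.

**Theorem 4 (Failure of AdamFLIP; proof in Appendix E).** *Fix any $\delta>0$ and $\epsilon\ge0$.*

*(a) Let $n\ge2$ and $0<\kappa<\sqrt{n-1}\,L$. There are a single nonzero linear constraint and an objective $f\in C^\infty(\mathbb R^n)$ for which Algorithm 1 has a trap. The objective satisfies $\|\nabla^2f\|\le L$ everywhere and is strongly convex on the feasible set.*

*(b) Let $n=2$ and $f=0$. There are a smooth diffeomorphism $h:\mathbb R^2\to\mathbb R^2$ and a set that is a trap for every $\kappa\ge1$.*

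Part (a) matches Theorem 3(a) up to the factor $\sqrt{1-1/n}$. Part (b) shows that Theorem 3(b) does not extend to two constraints, and that the condition on $\theta_1$ in Theorem 3(c) cannot be dropped. Both examples have full-rank Jacobians and allow square-summable stepsizes, so they satisfy the assumptions of [1].

## 5 Conclusion and Future Work

Adaptive momentum does not worsen the order of convergence of feedback linearization. The metric-compatible variant attains $\mathcal O(1/T)$ for every gain. The original algorithm attains it when the gain exceeds $\sqrt n$ times the curvature of the Lagrangian, and this factor is asymptotically exact in the worst case. Natural next steps are stochastic gradients and damping parameters that decrease to zero during training.

## References

[1] B. Lu, R. Zhang, C. Mou, N. Li, G. Lin. AdamFLIP: Adaptive momentum feedback linearization optimization for hard constrained PINN training. arXiv:2605.08408, 2026.

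[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[3] V. Cerone, S. M. Fosson, S. Pirrera, D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. *IEEE Trans. Automat. Control*, 2025.

[4] R. Zhang, A. Raghunathan, J. Shamma, N. Li. Constrained optimization from a control perspective via feedback linearization. arXiv:2503.12665, 2025.

[5] D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[6] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[7] Q. Wang, C. Piermarini, Y. Zhu, F. E. Curtis. Projected stochastic momentum methods for nonlinear equality-constrained optimization for machine learning. arXiv:2601.11795, 2026.

[8] F. E. Curtis, M. J. O'Neill, D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. *Math. Program.* 205, 2024.

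[9] S. Gratton, Ph. L. Toint. ADSWITCH: A simple first-order algorithm for full-rank equality constrained optimization. arXiv:2510.16390, 2025.

[10] M. J. O'Neill. A two stepsize SQP method for nonlinear equality constrained stochastic optimization. arXiv:2408.16656, 2024.

[11] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR* 21, 2020.

[12] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, North-Holland, 1970.

[13] P. Patrinos, A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.

[14] L. Stella, A. Themelis, P. Patrinos. Forward–backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.* 67, 2017.

[15] L. El Bourkhissi, I. Necoara. Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints. arXiv:2402.15639, 2024.

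[16] A. S. Berahas, F. E. Curtis, M. J. O'Neill, D. P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. arXiv:2106.13015, 2021.

[17] A. Barakat, P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020.

[18] C. Ma, L. Wu, W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2021.

[19] Ph. L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. Preprint, 2023.

[20] D. Varam, M. I. Alhajri. Not all objectives are born equal: Priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.

## Appendix A Related Works and Comparison

**Constrained methods with momentum.** Zhang et al. [4, Theorem 5] bound the time integral of the squared stationarity and squared feasibility residuals for continuous-time FL with momentum. They assume sufficiently large friction and three derivatives, and use no adaptive metric.

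Wang et al. [7] analyze stochastic heavy-ball and Adam versions of sequential quadratic programming (SQP) under full rank. Their steps satisfy a linearized constraint exactly, which AdamFLIP's steps do not. Their heavy-ball bound [7, Theorem 3.1] has the form $\mathcal O(1/(\eta T)+\eta)$, and the second term remains when the noise is zero. Their Adam method uses a modified bias correction and $\beta_1<\beta_2$.

**Constrained methods without momentum.** The order $1/T$ for squared stationarity is known for deterministic SQP [8] and for AdaGrad-type tangential steps [9]. We do not claim a better order for the problem class. Rank-deficient SQP is studied in [16]. The damped FL direction is a Levenberg–Marquardt direction for a quadratic penalty, of the kind analyzed in [15].

**Adam.** Lyapunov functions that include a momentum term are standard in unconstrained analyses; see [17]. The sign-descent behaviour of Adam at small steps is also known [18]. The counterexamples in [6] and [19] rely on changing losses and on a fixed stepsize, respectively. Those in Theorem 4 use one problem with exact derivatives and hold for all small stepsizes. Varam and Alhajri [20] note that Adam need not preserve the progress guaranteed by a constrained search direction. We know of no earlier convergence proof or gain threshold for Algorithm 1.

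**Tools.** The merit function for the undamped variant is Fletcher's penalty [12], which also appears in [4]. The function $F$ in Lemma 5 is a penalty of the same type. For affine constraints it is the forward–backward envelope, whose gradient formula is due to [13, 14]. The metric bounds in Lemma 1 are from [1].

## Appendix B Discussion on the Limitations

We treat exact derivatives and scalar gains. The constants $\bar\eta$ and $C$ are not optimized, and they deteriorate as $\delta\to0$ or $\beta_i\to1$. The gain threshold is a worst-case statement, and the interval $[\sqrt{n-1}\,L,\sqrt n\,L]$ remains undecided. Outside the situations listed in Theorem 3, boundedness of the iterates is assumed, as in [1].

## Appendix C Proof of Theorem 1

Throughout the proofs, $C$ denotes a constant that depends only on the data and may change between lines. The symbol $o(1)$ denotes a quantity that tends to zero with $\bar\eta$, uniformly over runs.

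Fix a compact neighborhood $\mathcal C'$ of $\mathcal C$ near which $f,h$ are $C^2$ and $JJ^\top+\epsilon I$ is invertible. We always take $\bar\eta\le1$ so small that all points within distance $\bar\eta G/\delta$ of $\mathcal C$ lie in $\mathcal C'$. Recall that a map which is $C^1$ near a compact set is Lipschitz on that set. Estimates involving only the first $T$ iterates require Assumption 1 only for those iterates.

Define

$$(E_t,k)=\begin{cases}(I/\delta,\ \kappa/\delta)&\text{for Algorithm 1},\\ (D_t,\ \kappa)&\text{for Algorithm 2},\end{cases}$$

$$\Delta_t=\|E_{t+1}-E_t\|,\qquad e_t=\hat m_t-g_t,\qquad z_t=\|g_t\|^2+\|e_t\|^2 .$$

Lemmas 1–4 apply to both algorithms.

**Lemma 1 (Moment and metric bounds).** *We have $\|\hat m_t\|\le G$, $(G+\delta)^{-1}I\preceq D_t\preceq\delta^{-1}I$, and $\sum_t\Delta_t\le n/\delta$. Moreover, $e_1=0$, and for some $b_t\in[0,\beta_1]$,*

$$e_{t+1}=b_t(\hat m_t-g_{t+1}),\qquad \|g_{t+1}-g_t\|\le C(\eta_t\sqrt{z_t}+\Delta_t).\tag{4}$$

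*Proof.* The vectors $\hat m_t$ and $\hat v_t$ are convex combinations of the $g_i$ and of the $g_i^{\circ2}$, $i\le t$. The weights are

$$\frac{(1-\beta)\beta^{t-i}}{1-\beta^t}\le\beta^{t-i},\qquad \beta=\beta_1\text{ and }\beta=\beta_2\text{ respectively}.\tag{5}$$

This gives the first two bounds. For Algorithm 1, $\Delta_t=0$. For Algorithm 2, each diagonal entry of $D_t$ is nonincreasing in $(0,1/\delta]$, so $\sum_t\Delta_t\le n/\delta$.

The identity in (4) follows from $\hat m_{t+1}=b_t\hat m_t+(1-b_t)g_{t+1}$, where $b_t=\beta_1(1-\beta_1^t)/(1-\beta_1^{t+1})$. The inequality holds because $g(\theta,D)$ is $C^1$ and $\|\theta_{t+1}-\theta_t\|\le\eta_t\sqrt{2z_t}/\delta$. ∎

**Lemma 2 (A priori gradient bound).** *In the cases listed in Remark 2, the rest of Assumption 1 implies $\|g_t\|\le G$ for a constant $G$ independent of the run.*

*Proof.* For Algorithm 1, take $G\ge\max_{\mathcal C}\|g\|$. For Algorithm 2 with $\epsilon>0$, use $\|\lambda(\theta,D_t)\|\le(\kappa\|h\|+\|J\|\|\nabla f\|/\delta)/\epsilon$.

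In the last case, let $J^+=J^\top(JJ^\top)^{-1}$ and $\vartheta=\kappa\max_{\mathcal C}\|J^+h\|<1$. Suppose that $\|g_s\|\le G$ for $s<t$, so that the metric bounds hold for $D_t$. Write $g_t=r_t+\kappa d$ with $d=J_t^\top(J_tD_tJ_t^\top)^{-1}h_t$. Then $d^\top D_td=d^\top J_t^+h_t$ and $r_t^\top D_tr_t\le\nabla f^\top D_t\nabla f$. Hence

$$\|g_t\|\le\sqrt{1+G/\delta}\,\max_{\mathcal C}\|\nabla f\|+\vartheta(G+\delta).$$

The right side is at most $G$ when $G$ is large, which closes the induction. ∎

The next lemma bounds the momentum error by the residual itself. This is what removes the term $\sum_t\eta_t^2$.

**Lemma 3 (Descent with momentum).** *Let $\Psi$ be $C^1$ near $\mathcal C'$ with $\nabla\Psi=Aq$, where the matrix function $A$ is continuous and the vector function $q$ is $C^1$. Given $c,C_0>0$, there are $\bar\eta,C$, depending also on $A,q,c,C_0$, with the following property. If $\eta_{t_1}\le\bar\eta$ and*

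$$\|q(\theta_t)\|\le C_0\|g_t\|,\qquad\langle\nabla\Psi(\theta_t),D_tg_t\rangle\ge c\|g_t\|^2\qquad(t_1\le t<T),\tag{6}$$

*then*

$$\Psi(\theta_T)+\frac c4\sum_{t=t_1}^{T-1}\eta_tz_t\le\Psi(\theta_{t_1})+C\Big(\|e_{t_1}\|^2+\sum_{t=t_1}^{T-1}\Delta_t\Big).$$

*Proof.* For $\theta'$ on the segment from $\theta_t$ to $\theta_{t+1}$,

$$\nabla\Psi(\theta')-\nabla\Psi(\theta_t)=\big(A(\theta')-A(\theta_t)\big)q(\theta_t)+A(\theta')\big(q(\theta')-q(\theta_t)\big).$$

Since $A$ is uniformly continuous and $q$ is Lipschitz, this has norm at most $o(1)\sqrt{z_t}$. Integrating along the segment and using (6),

$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-c\eta_t\|g_t\|^2+C\eta_t\|g_t\|\|e_t\|+o(1)\eta_tz_t .$$

For small $\bar\eta$, Young's inequality gives a constant $C_1$ with

$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\tfrac c2\eta_tz_t+C_1\eta_t\|e_t\|^2 .$$

By (4), $\|e_{t+1}\|\le\beta_1\|e_t\|+\|g_{t+1}-g_t\|$. Convexity of the square and $\Delta_t\le1/\delta$ yield

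$$\|e_{t+1}\|^2\le\beta_1\|e_t\|^2+\frac{\|g_{t+1}-g_t\|^2}{1-\beta_1}\le\beta_1\|e_t\|^2+C(\eta_t^2z_t+\Delta_t).$$

Set $U_t=\Psi(\theta_t)+\frac{C_1}{1-\beta_1}\eta_t\|e_t\|^2$. Since $\eta_{t+1}\le\eta_t\le1$,

$$U_{t+1}\le U_t-\big(\tfrac c2-C\eta_t^2\big)\eta_tz_t+C\Delta_t .$$

Choose $\bar\eta$ with $C\bar\eta^2\le c/4$ and sum over $t$. ∎

Lemma 3 controls only squared quantities. To bound $\|h_t\|_1$, we follow the normal component of the momentum error separately.

**Lemma 4 (Feasibility and the last iterate).** *There is $\bar\eta>0$ such that, if $\eta_{t_0}\le\bar\eta$ and $Z:=\sum_{t\ge1}\eta_tz_t<\infty$, then*

$$\sum_t\eta_t\mathcal R_t\le C(1+S_{t_0-1}+Z),\qquad\mathcal R_t\to0,\qquad\min_{t\le T}\mathcal R_t=o(1/S_T).$$

*Proof.* For $t\ge t_0$, (4) gives $\big|\|g_{t+1}\|^2-\|g_t\|^2\big|\le C(\eta_tz_t+\Delta_t)$, which is summable. So $\|g_t\|$ converges. The limit is zero because $Z<\infty$ and $S_T\to\infty$. This proves the first two claims when $\epsilon>0$.

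Let $\epsilon=0$. By (1), $J_tE_tg_t=kh_t$. Thus $h_t\to0$ and $\mathcal R_t\to0$.

Put $y_t=z_t+\|D_t-E_t\|^2$. The second term vanishes for Algorithm 2. For Algorithm 1, (5) gives

$$\|D_t-E_t\|^2\le\delta^{-4}\|\hat v_t\|_\infty\le\delta^{-4}\sum_{i\le t}\beta_2^{t-i}\|g_i\|^2 .$$

As the stepsizes are nonincreasing, $\sum_t\eta_ty_t\le CZ$ in both cases.

Let $w_t=J_tE_te_t$, so that $J_tE_t\hat m_t=kh_t+w_t$. For $t\ge t_0$, Taylor's theorem gives

$$h_{t+1}=h_t-\eta_t(kh_t+w_t)+\xi_t,\qquad\|\xi_t\|\le C\eta_ty_t .\tag{7}$$

Here $\xi_t$ is the sum of $-\eta_tJ_t(D_t-E_t)\hat m_t$ and the quadratic remainder. By (4),

$$w_{t+1}=b_t\big[w_t+k(h_t-h_{t+1})+(J_{t+1}E_{t+1}-J_tE_t)\hat m_t\big].$$

The last term in the bracket has norm at most $C(\eta_tz_t+\Delta_t)$. Inserting (7),

$$\|w_{t+1}\|\le(\beta_1+k\eta_t)\|w_t\|+k^2\eta_t\|h_t\|+C(\eta_ty_t+\Delta_t).$$

Let $\gamma=2/(1-\beta_1)$, require $\gamma k\bar\eta\le\frac12$, and set $Y_t=\|h_t\|+\gamma\eta_t\|w_t\|$. Since $1+\gamma\beta_1+\frac12\le\gamma$, the last estimate and (7) give

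$$Y_{t+1}\le Y_t-\tfrac k2\eta_t\|h_t\|+C(\eta_ty_t+\Delta_t).$$

Summing yields $\sum_{t\ge t_0}\eta_t\|h_t\|_1\le C(1+Z)$. The earlier terms contribute at most $CS_{t_0-1}$.

Finally, for any $\epsilon\ge0$ and $j<T$, we have $(S_T-S_j)\min_{t\le T}\mathcal R_t\le\sum_{t>j}\eta_t\mathcal R_t$. Letting $T\to\infty$ and then $j\to\infty$ proves the third claim. ∎

**Proof of Theorem 1.** We exhibit a function $\Psi$ that satisfies (6) for all $t$.

If $\epsilon>0$, take $\Psi=\Phi$, $A=I$ and $q=\nabla\Phi$. By (2), $\|q(\theta_t)\|\le C\|g_t\|$ and

$$\langle\nabla\Phi(\theta_t),D_tg_t\rangle=g_t^\top D_tg_t+\epsilon^{-1}\|J_tD_tg_t\|^2\ge\frac{\|g_t\|^2}{G+\delta}.$$

If $\epsilon=0$, let $P=I-J^\top(JJ^\top)^{-1}J$ and $\mu=-(JJ^\top)^{-1}J\nabla f$. Take

$$\Psi=f+\mu^\top h+\tfrac\rho2\|h\|^2,\qquad\nabla\Psi=P\nabla f+(J_\mu^\top+\rho J^\top)h,$$

where $J_\mu$ is the Jacobian of $\mu$, which is continuous. The gradient has the form $Aq$ with $q=(P\nabla f,h)$. At $\theta_t$ we have $P\nabla f=Pg_t$ and $\kappa h_t=J_tD_tg_t$. Hence $\|q(\theta_t)\|\le C\|g_t\|$, and

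$$\begin{aligned}\langle\nabla\Psi(\theta_t),D_tg_t\rangle&=g_t^\top D_tg_t-\kappa h_t^\top(J_tJ_t^\top)^{-1}J_tg_t+h_t^\top J_\mu D_tg_t+\rho\kappa\|h_t\|^2\\&\ge\frac{\|g_t\|^2}{G+\delta}-C_2\|g_t\|\|h_t\|+\rho\kappa\|h_t\|^2,\end{aligned}$$

where $C_2$ does not depend on $\rho$. Choosing $\rho=C_2^2(G+\delta)/(2\kappa)$ gives (6) with $c=1/(2(G+\delta))$.

In both cases $\Psi$ is bounded on $\mathcal C$, and $z_t\le5G^2$. Lemma 3 with $t_1=t_0$, together with Lemma 1, gives $Z\le C(1+S_{t_0-1})$. Lemma 4 now gives (3). ∎

## Appendix D Proofs of Theorems 2 and 3

This appendix concerns Algorithm 1. Write $\phi(s)=s/(|s|+\delta)$, applied coordinatewise to vectors.

**Lemma 5 (An envelope for the feedback field).** *Near $\mathcal C'$, the function*

$$F(\theta)=\max_\lambda\Big\{f+\lambda^\top h-\frac1{2\kappa}\|\nabla f+J^\top\lambda\|^2-\frac\epsilon{2\kappa}\|\lambda\|^2\Big\}$$

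*is $C^1$, the maximizer is $\lambda(\theta)$, and $\nabla F=(I-H/\kappa)\,g$.*

*Proof.* The expression in braces is $C^1$ in $(\theta,\lambda)$ and strictly concave in $\lambda$. At $\lambda(\theta)$, its $\lambda$-gradient is $h-(Jg+\epsilon\lambda)/\kappa$, which vanishes by (1). Its $\theta$-gradient there is $g-Hg/\kappa$. Since $\lambda(\theta)$ is $C^1$, the chain rule gives the claim. ∎

**Lemma 6 (Geometry of the normalized direction).** *For $x\in\mathbb R^n$, $a,a'\in\mathbb R$ and $\rho>0$,*

$$\langle x,\phi(x)\rangle\ge n^{-1/2}\|x\|\,\|\phi(x)\|,\tag{8}$$

$$a\,\phi(\rho a')\ge|a|-2|a-a'|-\delta/\rho .\tag{9}$$

*Proof.* The function $\phi$ is odd and increasing. After permuting coordinates and changing signs, both $x$ and $\phi(x)$ have nonnegative, nonincreasing entries. Let $o_i$ be the unit vector whose first $i$ entries equal $i^{-1/2}$. Then $x=\sum_i\alpha_io_i$ and $\phi(x)=\sum_j\alpha_j'o_j$ with nonnegative coefficients. For $i\le j$, $\langle o_i,o_j\rangle=\sqrt{i/j}\ge n^{-1/2}$. So $\langle x,\phi(x)\rangle\ge n^{-1/2}\sum_i\alpha_i\sum_j\alpha'_j$, and the triangle inequality gives (8).

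For (9), combine $a'\phi(\rho a')\ge|a'|-\delta/\rho$ with $|\phi|\le1$. ∎

**Lemma 7 (Tracking).** *Let $D_t^\circ=\operatorname{diag}(1/(|g_t|+\delta))$ and $\beta=\max\{\beta_1,\beta_2\}$. For $t\ge t_0$,*

$$\|e_t\|^2+\|D_t-D_t^\circ\|^2\le C\Big(\eta_{t_0}^2+\sum_{i=1}^{t_0-1}\beta^{t-i}\Big).$$

*Proof.* Let $\nu_t^2=\sum_{i\le t}\beta^{t-i}\|g_i-g_t\|^2$. Jensen's inequality and (5) give $\|e_t\|\le\nu_t$. The triangle inequality in the weighted $\ell^2$ norm gives $\big|\sqrt{\hat v_{t,j}}-|g_{t,j}|\big|\le\nu_t$, so $\|D_t-D_t^\circ\|\le\nu_t/\delta^2$.

Now $\|g_i-g_t\|$ is at most $C\eta_{t_0}(t-i)$ for $t_0\le i\le t$, and at most $2G$ for $i<t_0$. The claim follows from $\sum_jj^2\beta^j<\infty$. ∎

**Lemma 8 (Barriers).** *Let $W$ be $C^1$ near $\mathcal C'$, with $\langle\nabla W,\phi(g)\rangle>0$ on $\mathcal C\cap\{W\ge0\}$. There are $\bar\eta,c>0$ such that, if $\eta_1\le\bar\eta$ and $\theta_1,\dots,\theta_t\in\mathcal C$, then*

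$$W(\theta_{t+1})\le\max\{0,\ W(\theta_t)-c\eta_t\}.$$

*Proof.* By compactness, there are $a,c>0$ such that the inner product is at least $2c$ on $\mathcal C\cap\{W\ge-a\}$. Since $D_t^\circ g_t=\phi(g_t)$, Lemma 7 with $t_0=1$ gives $\|D_t\hat m_t-\phi(g_t)\|\le C\eta_1$. Uniform continuity of $\nabla W$ then yields

$$W(\theta_{t+1})=W(\theta_t)-\eta_t\big(\langle\nabla W(\theta_t),\phi(g_t)\rangle+o(1)\big).$$

Take $\bar\eta$ small. If $W(\theta_t)\ge-a$, the right side is at most $W(\theta_t)-c\eta_t$. Otherwise it is at most $-a+\mathcal O(\bar\eta)\le0$. ∎

**Proof of Theorem 2.** Take $\Psi=F$, $A=I-H/\kappa$ and $q=g$. For $t\ge t_0$, Lemma 5 and (8) give

$$\langle\nabla F(\theta_t),D_t^\circ g_t\rangle\ge\langle g_t,\phi(g_t)\rangle-\frac L\kappa\|g_t\|\|\phi(g_t)\|\ge\Big(1-\frac{\sqrt nL}\kappa\Big)\langle g_t,\phi(g_t)\rangle\ge2c\|g_t\|^2,$$

where $2c=(1-\sqrt nL/\kappa)/(G+\delta)>0$. Also $\|\nabla F(\theta_t)\|\le2\|g_t\|$. So (6) holds whenever $\|D_t-D_t^\circ\|\le c/2$.

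By Lemma 7, for small $\bar\eta$ this is true for all $t\ge t_1:=t_0+t_*$, where $t_*$ depends only on the data and $L$. Lemma 3 gives $Z\le C(1+S_{t_1-1})$, and $S_{t_1-1}\le S_{t_0-1}+t_*$. Lemma 4 completes the proof. ∎

When $t_0=1$, the sum in Lemma 7 is empty and we may take $t_1=1$. Since $e_1=0$ and $\Delta_t=0$, Lemma 3 then shows that

$$\eta_1\le\bar\eta,\quad\theta_1,\dots,\theta_T\in\mathcal C\cap\{\|H\|\le L\}\quad\Longrightarrow\quad F(\theta_T)\le F(\theta_1).\tag{10}$$

**Proof of Theorem 3.**

*Case (a).* Here $H=\nabla^2f$, so Theorem 2 applies with $t_0=1$.

For boundedness, put $d=-g(\theta)/\kappa$. By (1), $h(\theta+d)=\epsilon\lambda(\theta)/\kappa$. Substituting (1) into the definition of $F$ and using $L$-smoothness,

$$F(\theta)=f+\nabla f^\top d+\frac\kappa2\|d\|^2+\frac\epsilon{2\kappa}\|\lambda\|^2\ge\Phi(\theta+d)+\frac{\kappa-L}2\|d\|^2 .$$

If $\Phi$ has bounded sublevel sets, it is bounded below, so $d$ and $\theta+d$ are bounded on each sublevel set of $F$. Hence $\mathcal C=\{F\le F(\theta_1)+1\}$ is compact. If $\theta_1,\dots,\theta_T\in\mathcal C$, then (10) gives $F(\theta_{T+1})\le F(\theta_1)+C\bar\eta$. For small $\bar\eta$, induction keeps all iterates in $\mathcal C$.

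*A bound for cases (b) and (c).* Let $B=(JJ^\top+\epsilon I)^{-1}$. Since $\lambda=B(\kappa h-J\nabla f)$, we have $\|H\|\le C_3(1+\kappa\|h\|)$ on $\mathcal C$, with $C_3\ge1$ independent of $\kappa$. Choose $0<a\le1/(4\sqrt nC_3)$, and also $a\le\bar a$ when $\bar a$ is given. For $\kappa\ge1/a$,

$$\|H\|\le L:=\frac\kappa{2\sqrt n}\qquad\text{on }\mathcal C_a:=\mathcal C\cap\{\|h\|\le a\}.\tag{11}$$

*Case (b).* Now $B$ is a scalar, bounded above and away from zero on $\mathcal C$. As $\kappa\to\infty$, we have $g=\kappa B\,(h\nabla h+\mathcal O(1/\kappa))$ uniformly on $\mathcal C$. Applying (9) in each coordinate gives

$$\langle h\nabla h,\phi(g)\rangle\ge\|h\nabla h\|_1-\mathcal O(1/\kappa).$$

For $\kappa\ge\kappa_0$, this is positive on the compact set $\mathcal C\cap\{|h|\ge a\}$.

Apply Lemma 8 to $W=h^2-a^2$. It gives $|h_{t+1}|\le\max\{a,|h_t|\}$, which proves the boundedness claim. It also shows that the iterates enter $\mathcal C_a$ at a time $t_0$ with $S_{t_0-1}\le C$ and then stay there. Theorem 2 and (11) finish this case.

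*Case (c).* Evaluating the maximum in Lemma 5 gives

$$F=\frac\kappa2h^\top Bh+f-h^\top BJ\nabla f-\frac1{2\kappa}\nabla f^\top(I-J^\top BJ)\nabla f .$$

All terms except the first are bounded on $\mathcal C$, uniformly in $\kappa\ge1$. The eigenvalues of $B$ are bounded above and away from zero there. If $\theta_1,\dots,\theta_T\in\mathcal C_a$, then (10) and (11) imply

$$\|h_T\|^2\le C_4\big(\|h_1\|^2+1/\kappa\big),\tag{12}$$

with $C_4$ independent of $\kappa$.

Choose $a_0\le a$ and $\kappa_0\ge1/a$ with $C_4(a_0^2+1/\kappa_0)\le a^2/4$. Then $\|h_{T+1}\|\le a/2+C\bar\eta\le a$ for small $\bar\eta$. The point $\theta_{T+1}$ lies in $\mathcal C$, either by assumption or because $a\le\bar a$. By induction all iterates lie in $\mathcal C_a$, and Theorem 2 applies with $t_0=1$. ∎

## Appendix E Proof of Theorem 4

Each trap has the form $\mathcal C=\bigcap_i\{W_i\le0\}$ for finitely many smooth functions $W_i$. By Lemma 8 and induction, the iterates stay in $\mathcal C$ provided that

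$$\langle\nabla W_i,\phi(g)\rangle>0\quad\text{on }\mathcal C\cap\{W_i=0\}\quad\text{for each }i.\tag{13}$$

This condition does not involve $\beta_1$ or $\beta_2$. We also use that replacing $h$ by $\sigma h$ has the same effect on $g$ as replacing $\epsilon$ by $\epsilon/\sigma^2$.

**Proof of part (a).**

*Coordinates.* Let $N=n-1$ and choose $\tau$ with $N^{-1/2}<\tau<L/\kappa$. Put $\alpha=\tau\sqrt N>1$ and $b=2/(\alpha-1)$. Write

$$\theta=\big(x,\ y\mathbf 1/\sqrt N+\theta^\perp\big),$$

where $\theta^\perp\in\mathbb R^N$ has zero sum. Set $u=x+\tau y$ and $z=y-\tau x$. The gradients of $u$ and $z$ are orthogonal, and each has squared norm $1+\tau^2$.

On the $(x,y)$-plane, define two positive definite quadratic forms and two linear forms:

$$Q_\pm=(x\pm bu)^2+b^2u^2,\qquad\chi_\pm=-(x\pm2bu).$$

Choose $\omega\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $\{Q_+\le1\}$, and choose $M$ with $\operatorname{supp}\omega\subset\{Q_-<M\}$. Let $\chi=\omega\chi_++(1-\omega)\chi_-$. In the coordinates $(u,z)$, let $X(u,z)=\int_0^z\chi(u,s)\,ds$. Since $\chi$ is a linear function plus a smooth compactly supported one, $\nabla^2X$ is bounded.

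*The problem.* For positive parameters $\zeta,R,\zeta',\sigma$, chosen below in this order, set

$$h=\sigma u,\qquad f=-\frac{\kappa\tau}{1+\tau^2}uz+\zeta R^2X(u/R,z/R)+\frac{\zeta'}2\|\theta^\perp\|^2 .$$

The Hessian of the first term has norm $\kappa\tau<L$. Fix $\zeta\le\kappa/(4b\tau)$ so small that the first two terms together have Hessian norm at most $L$. This choice does not depend on $R$. Then $\|\nabla^2f\|\le L$ whenever $\zeta'\le L$.

On $\{u=0\}$ we have $\chi=-x=\tau z/(1+\tau^2)$, and therefore

$$f=\frac{\zeta\tau z^2}{2(1+\tau^2)}+\frac{\zeta'}2\|\theta^\perp\|^2 .$$

So $f$ is strongly convex on the feasible set, and the origin is the only KKT point.

Write $p=(x,y)/R$ and let

$$\mathcal C=\{Q_+(p)\ge1,\ \ Q_-(p)\le M,\ \ \|\theta^\perp\|^2\le1\}.$$

This set is compact, has nonempty interior and excludes the origin.

*The undamped field.* Suppose first that $\epsilon=0$. Then

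$$g=(\partial_zf)\nabla z+\frac{\kappa u}{1+\tau^2}\nabla u+(0,\zeta'\theta^\perp).$$

From now on, evaluate $x,u,\chi,\chi_\pm$ at $p$. In the original coordinates,

$$g=\Big(R(\kappa u-\tau\zeta\chi),\ \ \frac{R\zeta\chi}{\sqrt N}\mathbf 1+\zeta'\theta^\perp\Big).$$

*The two elliptic boundaries.* Temporarily set $\zeta'=0$, and let

$$s_1=\phi\big(R(\kappa u-\tau\zeta\chi)\big),\qquad s_2=\phi\big(R\zeta\chi/\sqrt N\big).$$

Let a dot denote the derivative of a function of $p$ as $\theta$ moves with velocity $-R\phi(g)$. Then $\dot x=-s_1$ and $\dot u=-s_1-\alpha s_2$. Since $\frac12\dot Q_\pm=(x\pm bu)\dot x\pm b(x\pm2bu)\dot u$, we obtain

$$\pm\tfrac12\dot Q_\pm=bus_1+(b\pm1)\chi_\pm s_1+b\alpha\chi_\pm s_2 .$$

We have $\chi=\chi_+$ on $\{Q_+=1\}$ and $\chi=\chi_-$ on $\{Q_-=M\}$. By (9),

$$us_1\ge|u|-\frac{2\tau\zeta}\kappa|\chi|-\frac\delta{R\kappa},\qquad\chi s_2\ge|\chi|-\frac{\delta\sqrt N}{R\zeta}.$$

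Now use $|s_1|\le1$, $b\alpha-b-1=1$ and $2b\tau\zeta/\kappa\le\frac12$. On the respective ellipses,

$$\pm\tfrac12\dot Q_\pm\ge b|u|+\tfrac12|\chi_\pm|-\mathcal O(1/R).$$

The forms $u$ and $\chi_\pm$ vanish together only at the origin, so the right side is positive for large $R$. Fix such an $R$. This proves (13) for $1-Q_+(p)$ and $Q_-(p)-M$. By compactness, both strict inequalities persist for a small $\zeta'\in(0,L]$, which we now fix.

*The third boundary.* Put $a=R\zeta\chi/\sqrt N$. As $\theta^\perp$ has zero sum and $\phi$ is strictly increasing,

$$\langle\theta^\perp,\phi(a\mathbf 1+\zeta'\theta^\perp)\rangle=\sum_j\theta_j^\perp\big(\phi(a+\zeta'\theta^\perp_j)-\phi(a)\big)>0\qquad\text{when }\|\theta^\perp\|=1 .$$

This is (13) for $\|\theta^\perp\|^2-1$. The undamped field has no zero in $\mathcal C$, because $\mathcal C$ contains no KKT point.

*Damping.* If $\epsilon>0$, the field converges to the undamped one uniformly on $\mathcal C$ as $\sigma\to\infty$. For large $\sigma$, condition (13) and the absence of zeros both persist. ∎

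**Proof of part (b).**

*The constraints.* Write $p=(x,y)$ and $u=x+3y$. Define

$$Q=3x^2+11xy+11y^2,\qquad w^0=(x+3u,\ y-u)=(4x+9y,\ -x-2y).$$

The form $Q$ is positive definite, the linear map $w^0$ is invertible, and

$$-\nabla Q=(w^0_1+10w^0_2,\ 11w_2^0).\tag{14}$$

Fix $\zeta>0$ with $28\zeta<\min_{Q=1}\|w^0\|_1$. Choose $q\in C_c^\infty(\mathbb R)$ that vanishes near $0$ and satisfies $|q(u)+u|\le\zeta$ at all points of $\{Q=1\}$. Set

$$\psi(u)=u\int_0^u\frac{q(s)}{s^2}\,ds,\qquad h^0(p)=\big(u,\ y-\psi(u)\big).$$

Then $h^0$ is a smooth diffeomorphism that vanishes only at the origin. Let $J_0$ be its Jacobian. Since $u\psi'-\psi=q$,

$$w:=J_0^{-1}h^0=\big(x-3q(u),\ y+q(u)\big).$$

*The boundaries.* On $\{Q=1\}$ we have $|w_1-w_1^0|\le3\zeta$ and $|w_2-w_2^0|\le\zeta$. By (9) and (14), for every $\rho>0$,

$$-\langle\nabla Q,\phi(\rho w)\rangle\ge\|w^0\|_1-28\zeta-12\delta/\rho\qquad\text{on }\{Q=1\}.$$

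At every $p$, (9) also gives

$$\langle p,\phi(\rho w)\rangle\ge\|p\|_1-8\sup|q|-2\delta/\rho .$$

Choose $R$ so that the first lower bound is positive for $\rho=R$. Then choose $M$ so that the circle $\{\|p\|=M\}$ strictly encloses $\{Q\le1\}$ and the second lower bound is positive on it for $\rho=R$. Both bounds are then uniformly positive for $\rho\ge R$.

*Scaling and damping.* Take $f=0$, $h(\theta)=\sigma R\,h^0(\theta/R)$, and

$$\mathcal C=\{Rp:\ Q(p)\ge1,\ \|p\|\le M\}.$$

Then $g(Rp)=\kappa R\,w_\sigma(p)$, where $w_\sigma=J_0^\top(J_0J_0^\top+\epsilon\sigma^{-2}I)^{-1}h^0$. As $\sigma\to\infty$, $w_\sigma\to w$ uniformly on compact sets.

By (9), replacing $w$ with $w_\sigma$ lowers each of the two bounds by at most $24\|w_\sigma-w\|_\infty$, for every $\rho$. So one large value of $\sigma$ gives (13) for all $\kappa\ge1$. The origin is the only feasible point and the only zero of $g$, and it lies outside $\mathcal C$. Hence $\mathcal C$ is a trap for every $\kappa\ge1$. ∎
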